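# On the Minimum Peak Age of Information in Non-Preemptive Status Update Systems With Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates arrive as a Poisson process of rate $\lambda$ and are sent through one non-preemptive server. Service times are i.i.d., positive, of finite mean, and not known in advance. Costa, Codreanu and Ephremides introduced the *peak age* and recommended a replacement scheme that stores only the newest packet. We determine how far this scheme can be from the best causal policy, allowing unlimited storage, any service order, dropping and idling. For every service distribution and load, its average peak age is at most $\kappa=1.0344\ldots$ times the minimum, and this constant is attained. Exact optimality can nevertheless require a large buffer: $K$ waiting places suffice if and only if $K\lambda s_{\min}\ge1$, where $s_{\min}$ is the essential infimum of the service time. The worst-case relative loss with $K$ places is $e^{-K\ln K+O(K)}$. For exponential service and load $\rho\ne1$, we also find the asymptotics of the minimum probability that the peak age exceeds a large threshold. In this limit, replacement exceeds the minimum by the factor $\min(\rho,1)+1/(1+\rho)$.

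## I. Introduction

A source that reports a changing quantity often obtains new samples while an earlier one is still in transmission. It must then decide which samples to keep and when to send them. These decisions determine the *age of information* at the destination, which is the current time minus the largest time stamp received [2].

Costa, Codreanu and Ephremides [1] called these decisions *packet management*. They introduced the *peak age*, the value of the age just before it drops, and computed its mean and distribution for the M/M/1/1, M/M/1/2 and M/M/1/2\* queues. In the last of these, a single packet waits and each arrival replaces it. This scheme, which we call *replacement*, gave the best peak age in their comparisons.

A comparison of three schemes leaves open how much some other scheme could gain. For the peak age, the optimization cannot be restricted to policies that send the newest packet. Sending an older packet first preserves the newer one for the next transmission, and may replace one high peak by two lower ones. The relevant state therefore includes the ages of all stored packets.

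In this work we compare replacement with all causal non-preemptive policies, under Poisson arrivals and i.i.d. service times that are not known in advance. There are three results.

**(*i*)** For every positive service distribution of finite mean, the average peak age of replacement is within a factor $\kappa=1.0344\ldots$ of the minimum. Equality holds only for deterministic service at one load, approximately $3.65$.

**(*ii*)** In the same generality, $K$ waiting places achieve the minimum if and only if $K\lambda s_{\min}\ge1$. Deterministic service thus needs exactly $\lceil1/\rho\rceil$ places, and with exponential service no finite buffer is enough. The worst-case relative loss decays factorially in $K$.

**(*iii*)** For exponential service and $\rho\ne1$, the probability of exceeding a large threshold can be reduced from that of replacement by the asymptotic factor $\min(\rho,1)+1/(1+\rho)$, and by no more. This factor approaches $3/2$ as $\rho\to1$.

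### A. Related Work

The analysis of replacement was extended to general service times by Inoue *et al.* [3], and by Zou, Ozel and Subramaniam [4], who also added fixed waiting periods. Packet deadlines were studied by Kam *et al.* [5]. Kesidis, Konstantopoulos and Zazanis [6] compared small buffers and proposed storing at most one packet as a rule of thumb. These works evaluate specified families of policies.

The closest work is that of Xu and Gautam [7]. They found that last-come-first-served does not minimize the average peak age among non-preemptive work-conserving disciplines, and that a single waiting place is not always better than an infinite buffer. The observation that older packets can help is thus theirs. Results (*i*) and (*ii*) bound the gain over all policies and determine the storage that it requires.

For the time-average age, Bedewy, Sun and Shroff [8] proved that non-preemptive service of the newest packet is within an additive gap of optimal when service times are new-better-than-used. Sun *et al.* [9] showed that idling can reduce this metric. Champati *et al.* [10] minimized the average peak age when samples are requested at will and preemption is allowed, and Li, İnce and Uysal [11] characterize optimal preemption under Poisson arrivals.

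To our knowledge, no sharp bound on the suboptimality of replacement was known for the peak age. The elementary lower bound $1/\mu+\max(1/\lambda,1/\mu)$, where $1/\mu$ is the mean service time, leaves a factor $11/8$ already in the model of [1] at $\rho=1$. Our converse uses the standard verification inequality of average-cost control [12]. The new ingredient is an explicit solution of this inequality that is valid for every service distribution.

### B. Organization

Section II describes the system and the admissible policies, and Section III defines the metrics. Section IV derives a general lower bound and then proves (*i*)–(*iii*) in three subsections. Section V evaluates the bound in the model of [1], and Section VI concludes.

## II. Problem Statement and System Model

Packets arrive as a Poisson process of rate $\lambda$ and carry their arrival times as time stamps. Service times $S_1,S_2,\ldots$ are i.i.d. copies of a positive random variable $S$ with mean $1/\mu<\infty$ and essential infimum $s_{\min}$. We write $\rho=\lambda/\mu$. At time zero the system is empty and the age is zero.

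The $k$th transmitted packet arrives at $t_k$, begins service at $b_k$, and is delivered at $t'_k=b_k+S_k$. We set $t_0=t'_0=0$. Sending a packet that is no newer than one already delivered produces no drop in the age. We count such a transmission as idle time, so that $t_1<t_2<\cdots$.

**Definition 1 (Policy).** A policy chooses finite times $b_k\ge t'_{k-1}$, the packets sent at those times, and the packets discarded. It may use the entire past and independent randomization, but it cannot interrupt a service. Formally, the arrivals are Poisson with respect to the filtration of the system, and $b_k$ and $t'_k$ are stopping times. Given the history up to $b_k$, the variable $S_k$ has the law of $S$ and is independent of later arrivals. A policy has *$K$ waiting places* if, during a service, it stores at most $K$ packets besides the one being served.

Two policies with one waiting place serve as references.

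- *Replacement* (R) stores the newest packet that arrived during the current service and sends it when that service ends. If there is none, it sends the next arrival immediately.
- *Replacement with a deadline* (D) does the same, but discards a waiting packet whose age reaches $1/\lambda$.

Notation: $W_k=b_k-t_k$ is a waiting time, $I_k=b_{k+1}-t'_k$ is an idle time, and $x^+=\max(x,0)$. We write $E[X;\mathcal E]$ for $E[X\mathbf 1_{\mathcal E}]$.

## III. Metrics for Peak Age

The $k$th peak is $A_k=t'_k-t_{k-1}$, as in [1]. For $k\ge1$,
$$A_{k+1}=W_k+S_k+I_k+S_{k+1}.\tag{1}$$

### A. Average Peak Age

**Definition 2 (Average Peak Age).** For a policy $\pi$, let
$$\bar A_\pi=\liminf_{n\to\infty}\frac1n\sum_{k=1}^nE[A_k].\tag{2}$$
We denote by $\bar A^*$ the infimum over all policies, and by $\bar A^*_K$ the infimum over policies with $K\ge1$ waiting places.

By (1), a policy affects this metric through the terms $W_{k+1}+I_k$. At the end of a service of length $s$, the age $u$ of the newest packet that arrived during it has the defective density $\lambda e^{-\lambda u}$ on $(0,s)$. Sending this packet gives $W_{k+1}+I_k=u$, whereas waiting for the next arrival gives mean $1/\lambda$. Since $\int_0^s(1/\lambda-u)\lambda e^{-\lambda u}du=se^{-\lambda s}$, we obtain
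$$\bar A_{\rm R}=\frac1\lambda+\frac2\mu-E[Se^{-\lambda S}],\tag{3}$$
$$\bar A_{\rm D}=\frac1\lambda+\frac2\mu-E[\sigma e^{-\lambda\sigma}],\qquad \sigma=\min(S,1/\lambda).\tag{4}$$
Equation (3) is the known M/GI/1/2\* value [3], [4].

### B. Violation Probability

**Definition 3 (Violation Probability).** For a threshold $a>0$, let
$$P_\pi(a)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^nP(A_k>a),\qquad P^*(a)=\inf_\pi P_\pi(a).\tag{5}$$
The policy in the infimum may depend on $a$.

## IV. Characterizing the Limits of Packet Management

We begin with a lower bound that applies to every policy. Until Section IV-C, all calculations use time units in which $\lambda=1$. The theorems are stated in the original units.

A stored packet of age $u$ is given the *value* $(1-u)^+$. We describe the stored packets that are newer than the last transmitted one by the *list* of their values, newest first and padded with zeros. A list is thus a sequence $r=(r_1,r_2,\ldots)$ with $1\ge r_1\ge r_2\ge\cdots\ge0$ and finitely many nonzero entries. We use the following operations:

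- $|r|=\sum_i r_i$ is the total value.
- $r^{(m)}$ keeps the first $m$ entries and sets the others to zero, so $r^{(0)}=0$.
- $r-s$ is the list with entries $(r_i-s)^+$.
- $r\oplus r'$ merges two lists in decreasing order.

Lists are compared entrywise. All four operations preserve this order, and removing packets makes a list smaller.

Let $\mathcal C$ be the set of functions $\Phi$ on lists such that $\Phi(0)=0$ and
$$0\le\Phi(r)-\Phi(r')\le|r|-|r'|\qquad\text{whenever } r\ge r'.\tag{6}$$
This set is convex and closed under pointwise suprema. Comparing two lists with their entrywise minimum shows that its members are 1-Lipschitz in $\ell^1$.

Let $N_k$ be the list, at time $t'_k$, of the packets that arrived during the $k$th service. The pair $(S_k,N_k)$ is independent of the history up to $b_k$, and we denote a generic copy by $(S,N)$. Given $S=s$, the positive entries of $N$ form a unit-rate Poisson process on $((1-s)^+,1)$.

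Let $R_k$ be the stored list just after $b_k$, and let $B_k$ be the stored list at $t'_k$. Then
$$B_k\le F_k:=(R_k-S_k)\oplus N_k .$$

**Definition 4 (Certificate).** A certificate consists of $\Phi,h\in\mathcal C$ and a number $g$ such that, for all lists $r$ and all $j\ge1$,
$$r_j+h(r^{(j-1)})\le\Phi(r),\tag{7}$$
$$E\big[\Phi((r-S)\oplus N)\big]\le h(r)+g.\tag{8}$$

Fix a certificate and a policy, and put $\ell_k=E[\Phi(F_k)-\Phi(B_k)]\ge0$. We may assume that every $E[A_k]$ is finite, since otherwise $\bar A_\pi=\infty$. Then every $E[b_k]$ is finite. By optional stopping, so is the mean number of arrivals up to $b_k$, and hence all expectations below are finite.

Let $J_k$ count the arrivals in $(t'_k,b_{k+1}]$. Optional stopping gives $E[J_k]=E[I_k]$. The list $C_k$ from which the policy chooses at $b_{k+1}$ is at most $B_k$ merged with $J_k$ ones. Hence (6) gives $\Phi(C_k)\le\Phi(B_k)+J_k$.

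If the $j$th newest packet is chosen, then $1-W_{k+1}\le(C_k)_j$ and $R_{k+1}\le C_k^{(j-1)}$. By (7),
$$1-W_{k+1}+h(R_{k+1})\le\Phi(B_k)+J_k .$$
Taking expectations and applying (8) to $F_k$, we obtain
$$E[W_{k+1}+I_k]\ge1-g+\ell_k+E[h(R_{k+1})]-E[h(R_k)].\tag{9}$$
We sum over $k$, use $h\ge0$, and substitute in (1). As a result, every policy satisfies
$$\bar A_\pi\ge1+\frac2\mu-g+\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\ell_k.\tag{10}$$

### A. Unlimited Buffer

#### 1) Preliminary Calculations

Define
$$q=E[(1-S)^+],\qquad p=1-q=E[\min(S,1)].$$
A packet that waits through one service retains, on average, at most a fraction $q$ of its value. This suggests valuing a list by choosing its $j$ newest packets, sending them oldest first, and discounting by $q$ after each service. Accordingly, let
$$v_0(r)=0,\qquad v_j(r)=r_j+qv_{j-1}(r)=\sum_{i=1}^jq^{j-i}r_i,\qquad V(r)=\max_{j\ge0}v_j(r).$$
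Each $v_j$ belongs to $\mathcal C$, and therefore so do $V$ and $qV$. We show that $\Phi=V$, $h=qV$ and $g=E[V(N)]$ form a certificate.

For (7), note that $V(r^{(j-1)})=v_i(r)$ for some $i\le j-1$. Consequently,
$$r_j+qV(r^{(j-1)})\le r_{i+1}+qv_i(r)=v_{i+1}(r)\le V(r).$$

For (8), the first $j$ entries of $r\oplus r'$ consist of the first $i$ entries of $r$ and the first $j-i$ entries of $r'$, for some $i$. The weight of each entry in $v_j(r\oplus r')$ is no larger than its weight in $v_i(r)$ or $v_{j-i}(r')$. Thus $V(r\oplus r')\le V(r)+V(r')$. Moreover, $(x-s)^+\le(1-s)^+x$ for $0\le x\le1$, so $V(r-s)\le(1-s)^+V(r)$. Together these give
$$E[V((r-S)\oplus N)]\le qV(r)+E[V(N)].$$

It follows from (10) that
$$\bar A^*\ge1+\frac2\mu-E[V(N)].\tag{11}$$
In particular $\bar A^*\ge1$, because $E[V(N)]\le E|N|\le1/\mu$.

We next estimate $E[V(N)]$. For $j\ge2$ we have $v_j-r_1=(r_j-pr_1)+q(v_{j-1}-r_1)$, and $v_1=r_1$. Therefore
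$$V(r)\le r_1+G(r),\qquad G(r):=\sum_{j\ge2}(r_j-pr_1)^+.\tag{12}$$
Given $S$, the first entry of $N$ has mean $\sigma e^{-\sigma}$, where $\sigma=\min(S,1)$. For the term $G(N)$ there are two cases.

If $S=s\ge1$ and the first entry is $x$, the other entries form a unit-rate Poisson process on $(0,x)$. Their mean contribution to $G$ is $(qx)^2/2$. Hence
$$E[G(N)\mid S=s]=\frac{q^2}2\int_0^1(1-u)^2e^{-u}du=\gamma q^2,\qquad\gamma:=\frac12-\frac1e .$$

If $S=s<1$, we use $(r_j-pr_1)^+\le qr_j$ and $E[\,|N|\mid S=s]=s-s^2/2$. The function $1-s/2-e^{-s}$ is largest at $s=\ln2$, so
$$E[G(N)\mid S=s]\le qs\Big(1-\frac s2-e^{-s}\Big)\le\delta qs,\qquad\delta:=\frac{1-\ln2}2 .$$

Put $y=E[S;S<1]$, so that $P(S\ge1)=p-y$. Using $pq\le1/4$ and $\delta^2<0.024<2\gamma^2$, we find
$$
\begin{aligned}
E[G(N)]&\le\gamma q^2p+y(\delta q-\gamma q^2)\le\frac{\gamma q}4+\frac{\delta^2y}{4\gamma}\\
&\le\frac\gamma4(q+2y)=\frac\gamma4E[1+S;S<1].
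\end{aligned}\tag{13}
$$

#### 2) Average Peak Age

Let $\alpha(s)=1+2s-se^{-s}$. Then $\bar A_{\rm R}=E[\alpha(S)]$ by (3), and $\alpha(s)\ge1+s$. Combining (11)–(13) gives
$$\bar A^*\ge\Big(1-\frac\gamma4\Big)E[\alpha(S);S<1]+E[1+2S-e^{-1};S\ge1].\tag{14}$$
Define
$$\kappa=\max_{s\ge1}\frac{1+2s-se^{-s}}{1+2s-e^{-1}}=1.0344\ldots\tag{15}$$
The ratio equals one at $s=1$, exceeds one for $s>1$, and tends to one at infinity. The maximum is therefore attained at an interior point $s^*\approx3.65$.

This point is unique. The derivative of $\alpha(s)-\kappa(1+2s-e^{-1})$ is $(s-1)e^{-s}-2(\kappa-1)$, which has at most two zeros. Two maximizers would give three zeros by Rolle's theorem.

Evaluating the ratio in (15) at $s=7/2$ yields
$$\frac1\kappa\le\frac{8-e^{-1}}{8-3.5e^{-3.5}}<0.9668<0.9669<1-\frac\gamma4 .$$
The integrand in (14) is thus at least $\alpha(S)/\kappa$ in both ranges, with strict inequality unless $S=s^*$. When $S=s^*$ almost surely, (4) gives $\bar A_{\rm D}=1+2s^*-e^{-1}=\bar A_{\rm R}/\kappa$. We have proved the following.

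**Theorem 1.** *In the model of Section II, for every arrival rate and every service distribution,*
$$\frac1\kappa\left(\frac1\lambda+\frac2\mu-E[Se^{-\lambda S}]\right)\le\bar A^*\le\frac1\lambda+\frac2\mu-E[Se^{-\lambda S}]=\bar A_{\rm R}.$$
*The first inequality is an equality if and only if $\lambda S=s^*$ almost surely.*

Replacement achieves this guarantee without a timer and without knowing $\lambda$ or the law of $S$. In the worst case, its entire loss comes from sending a packet older than $1/\lambda$ when it should wait for the next arrival.

### B. Buffer With $K$ Waiting Places

#### 1) Preliminary Calculations

To compare buffer sizes exactly, we need a certificate with no slack. For $\Phi\in\mathcal C$, define
$$h_\Phi(r)=E\big[\Phi((r-S)\oplus N)-\Phi(N)\big],\qquad(\mathcal T\Phi)(r)=\max_{j\ge1}\{r_j+h_\Phi(r^{(j-1)})\}.$$
The maximum is over finitely many distinct terms. Neither aging nor merging with a fixed list increases the difference in total value between two ordered lists. Hence $h_\Phi\in\mathcal C$ and $\mathcal T\Phi\in\mathcal C$.

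Under pointwise convergence, $\mathcal C$ is a closed subset of $\prod_r[0,|r|]$, and is therefore compact. It is also metrizable, since its members are uniformly Lipschitz on a separable space. The map $\mathcal T$ is continuous by dominated convergence.

The Schauder–Tychonoff theorem [13] states that a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point. For the rest of this subsection, let $\Phi$ be a fixed point of $\mathcal T$, and set $h=h_\Phi$ and $g=E[\Phi(N)]$. This is a certificate with equality in (8).

If $r$ has exactly $n\ge1$ positive entries, then $h(r)\le r_n+h(r^{(n-1)})$, so the maximum defining $\Phi(r)$ is attained at some $j\le n$. It follows that, for every list $r$ and every $m\ge1$,
$$\Phi(r^{(m)})=\max_{1\le j\le m}\{r_j+h(r^{(j-1)})\}.\tag{16}$$

We now bound the contribution of the older packets from both sides.

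*Upper estimate.* Let $\Sigma_K$ be a sum of $K$ copies of $S$, independent of each other and of all other variables, with $\Sigma_0=0$. We claim that
$$\Phi(r)-\Phi(r^{(m)})\le\sum_{i>m}E[(r_i-\Sigma_K)^+]\qquad\text{for } m\ge K\ge0.\tag{17}$$

The proof is by induction on $K$, and the case $K=0$ is (6). For $K\ge1$, let $j$ attain the maximum defining $\Phi(r)$. If $j\le m$, the left side is zero. Otherwise (16) bounds it by
$$r_j-r_m+h(r^{(j-1)})-h(r^{(m-1)}).$$
Suppose that $N$ has $n$ positive entries. They precede all entries of $r-S$ in the merged list. Thus $(r^{(m-1)}-S)\oplus N$ is the truncation of $(r^{(j-1)}-S)\oplus N$ to $n+m-1\ge K-1$ entries. The induction hypothesis gives
$$h(r^{(j-1)})-h(r^{(m-1)})\le\sum_{i=m}^{j-1}E[(r_i-\Sigma_K)^+].$$
Finally, $r_j-r_m+(r_m-x)^+\le(r_j-x)^+$ for every $x$. This replaces the term $i=m$ by the term $i=j$ and proves (17).

*Lower estimate.* Fix $\eta>0$ and let $\theta=E[e^{-S};S\le\eta]$. This is the probability that a service lasts at most $\eta$ and contains no arrival. Put $d_n(r)=\Phi(r^{(n+1)})-\Phi(r^{(n)})\ge0$. We claim that
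$$d_n(r)\ge\theta^n(r_1-n\eta)^+-(r_1-r_{n+1})\qquad\text{for } n\ge0.\tag{18}$$

For $n=0$, both sides equal $r_1$. For $n\ge1$, we may assume that the right side is positive. It is then also positive with $n-1$ in place of $n$, so $d_{n-1}(r)>0$ by induction. By (16), this forces $\Phi(r^{(n)})=r_n+h(r^{(n-1)})$. Therefore
$$
\begin{aligned}
d_n(r)&\ge r_{n+1}-r_n+h(r^{(n)})-h(r^{(n-1)})\\
&\ge r_{n+1}-r_n+E[e^{-S}d_{n-1}(r-S);S\le\eta]\\
&\ge r_{n+1}-r_n+\theta\big[\theta^{n-1}(r_1-n\eta)^+-(r_1-r_n)\big].
\end{aligned}
$$
The second line restricts a nonnegative integrand to short services without arrivals, and the third uses the induction hypothesis. Since $\theta\le1$, (18) follows.

#### 2) Achievable Average Peak Age

Consider the policy that stores the $K$ newest packets of positive value. If $B_k\ne0$, it immediately sends a packet that attains the maximum defining $\Phi(B_k)$ and discards the older ones. Initially, and whenever $B_k=0$, it waits for the next arrival and sends it.

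For this policy $B_k=F_k^{(K)}$. In both cases, the conditional mean of $1-W_{k+1}-I_k+h(R_{k+1})$ given $B_k$ is $\Phi(B_k)$. Thus (9) holds with equality, and $0\le h(R_k)\le K$.

To estimate $\ell_k$, note that $R_1=0$ and $R_k\le F_{k-1}$ for $k\ge2$. By induction,
$$F_k\le\bigoplus_{i=1}^k\big(N_i-(S_{i+1}+\cdots+S_k)\big).$$
Given the service times, the right side is a unit-rate Poisson process on $((1-S_1-\cdots-S_k)^+,1)$. The $i$th entry of $F_k$ is therefore stochastically at most $(1-\Gamma_i)^+$, where $\Gamma_i$ is a sum of $i$ independent unit exponentials.

For $x\ge0$,
$$\sum_{i>K}E[(x-\Gamma_i)^+]=\int_0^x(x-t)\sum_{n\ge K}\frac{e^{-t}t^n}{n!}\,dt\le\int_0^x(x-t)\frac{t^K}{K!}\,dt=\frac{x^{K+2}}{(K+2)!}.$$
We apply (17) with $m=K$, take $x=(1-\Sigma_K)^+$, and sum the equalities (9). The result is
$$\bar A^*_K\le1+\frac2\mu-g+\frac{E\big[((1-\Sigma_K)^+)^{K+2}\big]}{(K+2)!}.\tag{19}$$
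Letting $K\to\infty$ and comparing with (10) shows that $\bar A^*=1+2/\mu-g$. The last term of (19) vanishes when $Ks_{\min}\ge1$.

#### 3) Required Buffer Size

Suppose now that $Ks_{\min}<1$. Choose $\eta<1/K$ with $P(S\le\eta)>0$, and put $\omega=\theta^K(1-K\eta)>0$. Then (18) implies
$$d_K(r)\ge\big(\omega-(1-r_{K+1})\big)^+.$$
Every policy with $K$ waiting places has $B_k\le F_k^{(K)}$, and hence $\ell_k\ge E[d_K(F_k)]$. Since $F_k\ge N_k$, the bound (10) yields
$$\bar A^*_K-\bar A^*\ge E\big[(\omega-\Gamma_{K+1})^+;\Gamma_{K+1}<S\big]>0,\tag{20}$$
where $\Gamma_{K+1}$ is independent of $S$.

For a quantitative example, let $S=1$ with probability $1/(K+1)$, and let $S=\eta=1/(2K)$ otherwise. Then $\omega\ge e^{-3/2}/2>1/9$ and $\bar A^*\le3$. The right side of (20) is at least
$$\frac1{K+1}\int_0^{1/9}\Big(\frac19-t\Big)\frac{e^{-t}t^K}{K!}\,dt\ge\frac{e^{-1/9}\,9^{-(K+2)}}{(K+1)(K+2)!}.$$
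Together with (19), (20), $\bar A^*\ge1$ and $e^{-1/9}/3>1/4$, this proves the following.

**Theorem 2.** *In the model of Section II, for every $K\ge1$,*
$$\bar A^*_K=\bar A^*\quad\text{if and only if}\quad K\lambda s_{\min}\ge1 .$$
*Moreover, with the supremum taken over arrival rates and service distributions,*
$$\frac{9^{-(K+2)}}{4(K+1)(K+2)!}\le\sup\left(\frac{\bar A^*_K}{\bar A^*}-1\right)\le\frac1{(K+2)!}.$$

In words, a $(K+1)$th waiting place is useful exactly when $K$ services can finish in less than one mean interarrival time. To guarantee a relative loss of at most $\varepsilon$ for all service distributions, $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ places are necessary and sufficient as $\varepsilon\to0$.

### C. Large Thresholds With Exponential Service

#### 1) Preliminary Calculations

We return to the original time units, and assume that $S$ is exponential and $\rho\ne1$. Write $A_k=Z_k+S_k$, where $Z_k=b_k-t_{k-1}$ is independent of $S_k$. Under every policy,
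$$P(A_k>a)=e^{-\mu a}+\int_0^a\mu e^{-\mu(a-z)}P(Z_k>z)\,dz.\tag{21}$$
Let $\nu=\min(\lambda,\mu)$ and
$$\Lambda(a)=\begin{cases}e^{-\lambda a}/(1-\rho),&\rho<1,\\ \mu a\,e^{-\mu a},&\rho>1.\end{cases}$$
If $P(Z_k>z)$ in (21) is replaced by a bounded function equal to $(C+o(1))e^{-\nu z}$ as $z\to\infty$, the right side becomes $(C+o(1))\Lambda(a)$. By Fatou's lemma and its reverse form, it therefore suffices to bound the long-run averages of $P(Z_k>z)$.

Under replacement, $Z_{k+1}=W_k+\max(S_k,X)$, where $X$ is the time from $b_k$ to the next arrival. The three variables are independent. For $k\ge2$, $W_k$ has an atom $c=1/(1+\rho)$ at zero and density $\lambda e^{-(\lambda+\mu)w}$ on $w>0$. Convolution gives
$$P(Z_{k+1}>z)=(1+c)e^{-\mu z}+(\rho+c)e^{-\lambda z}-(\rho+2c+\lambda z)e^{-(\lambda+\mu)z}.$$
Hence, in agreement with the leading terms in [1],
$$P_{\rm R}(a)\sim\big(\min(\rho,1)+c\big)\Lambda(a).\tag{22}$$

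#### 2) Violation Probability for $\rho>1$

Every policy has $Z_{k+1}\ge S_k$, so $P^*(a)\ge(1-o(1))\Lambda(a)$.

For a matching policy, fix $L>0$. Use replacement, but discard the waiting packet at the end of any service that lasted at most $L$. Then $Z_{k+1}$ is the sum of the independent variables $W_k$ and $S_k+I_k$. Separating the cases $S_k>L$ and $S_k\le L$ gives, for all real $t$,
$$P(S_k+I_k>t)\le e^{-\mu t}+e^{-\lambda t}+e^{-\lambda(t-L)}.$$
For $k\ge2$, the density of $W_k$ on $w>0$ is $\lambda e^{-\lambda w}e^{-\mu\max(w,L)}$. Thus $E[e^{\lambda W_k}]\le1+\rho$ and $E[e^{\mu W_k}]\le1+\lambda e^{-\mu L}/(\lambda-\mu)$. Consequently,
$$P(Z_{k+1}>z)\le\Big(1+\frac{\lambda e^{-\mu L}}{\lambda-\mu}\Big)e^{-\mu z}+O(e^{-\lambda z}).$$
Letting $a\to\infty$ in (21), and then $L\to\infty$, gives $P^*(a)\sim\Lambda(a)$.

#### 3) Violation Probability for $\rho<1$

Fix any policy and $z>0$, and call an index $k$ *late* if $Z_k>z$. Condition on the history up to $b_k$, and consider the run of consecutive indices $j=k+1,k+2,\ldots$ that are not late. These indices are of two kinds.

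- If $t_{j-1}\le b_k$, then $b_j\le b_k+z$, and so $S_k+\cdots+S_{j-1}\le z$. The mean number of such $j$ is at most $\mu z$.
- If $t_{j-1}>b_k$, then $[b_k,t_{j-1}]$ contains no arrival-free interval longer than $z$. This is because $t_k\le b_k$ and $t_i-t_{i-1}\le Z_i\le z$ along the run. The number of arrivals after $b_k$ and before the first such interval is geometric, with mean $e^{\lambda z}-1$.

The conditional mean distance from $k$ to the next late index is therefore at most $m=e^{\lambda z}+\mu z$.

Let $k_0=1$, let $k_1<k_2<\cdots$ be the late indices after it, and let $H_n$ count the late indices in $\{2,\ldots,n\}$. Then
$$n\le\sum_{i\ge1}(k_i-k_{i-1})\mathbf 1\{k_{i-1}\le n\}.$$
Taking expectations gives $n\le m(E[H_n]+1)$. Thus every policy satisfies
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^nP(Z_k>z)\ge\frac1{e^{\lambda z}+\mu z},$$
and $P^*(a)\ge(1-o(1))\Lambda(a)$.

For a matching policy, use $K$ waiting places, serve in order of arrival without idling, and discard the oldest waiting packet on overflow. The number of packets in the system is that of an M/M/1/$(K+1)$ queue, so a long-run fraction at least $1-\rho^{K+1}$ of the arrivals is delivered. Moreover, $Z_{k+1}$ is the larger of $t'_k-t_k$ and the interarrival time following $t_k$.

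Generate the service completions by an independent Poisson clock of rate $\mu$. A delivered packet leaves by the $(K+1)$th tick after its arrival. Hence $k+1$ can be late only if the interval $(t_k,t_k+z]$ contains no arrival or at most $K$ ticks. By the ergodic theorem, the long-run fraction of all arrivals with this property is at most $e^{-\lambda z}+O(z^Ke^{-\mu z})$. Therefore
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^nP(Z_k>z)\le\frac{e^{-\lambda z}+O(z^Ke^{-\mu z})}{1-\rho^{K+1}}.$$
Letting $a\to\infty$ in (21), and then $K\to\infty$, again gives $P^*(a)\sim\Lambda(a)$. With (22), we have the following.

**Theorem 3.** *In the model of Section II, with exponential service and fixed $\rho\ne1$, as $a\to\infty$,*
$$P^*(a)\sim\begin{cases}e^{-\lambda a}/(1-\rho),&\rho<1,\\ \mu a\,e^{-\mu a},&\rho>1,\end{cases}\qquad\text{and}\qquad\frac{P_{\rm R}(a)}{P^*(a)}\to\min(\rho,1)+\frac1{1+\rho}.$$

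The two regimes call for opposite changes to replacement. For $\rho<1$, large peaks come from long gaps between arrivals, and their fraction is reduced by delivering almost every packet. For $\rho>1$, they come from long services, and their fraction is reduced by almost never sending a packet that has waited.

## V. Numerical Results

For exponential service, the bound (11) can be evaluated exactly. Take $\lambda=1$ and let $y_j=v_j(r)-v_{j-1}(r)$, so that $y_1=r_1$, $y_j\le r_j$ and
$$y_{j+1}=qy_j-(r_j-r_{j+1}).$$
Once an increment is nonpositive, all later ones are nonpositive. Hence $V(r)=\sum_jy_j^+$.

Looking backward from the end of an exponential service, the successive gaps between its arrivals form a terminating renewal sequence with density $e^{-\beta u}$, where $\beta=1+1/\rho$. Therefore $E[V(N)]=f(1)$, where $f$ is the unique locally bounded solution of the Volterra equation
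$$f(x)=\int_0^xe^{-\beta(x-y)}\big(y+f(qy)\big)\,dy.$$
Equivalently, $f'(x)+\beta f(x)=x+f(qx)$ and $f(0)=0$. Solving by power series and restoring the units gives
$$\bar A^*\ge\frac2\mu+\frac1\lambda\left(1-\sum_{n\ge2}\frac1{n!}\prod_{i=2}^{n-1}(q^i-\beta)\right),\qquad q=1-\rho(1-e^{-1/\rho}).\tag{23}$$

Table I compares (23) with the three schemes of [1], with policy D, and with the M/M/1 queue without dropping, whose average peak age is $1/\lambda+1/(\mu-\lambda)$.

**Table I.** Average peak age for exponential service with $\mu=1$. The lower bound is rounded down.

| $\lambda$ | M/M/1 | M/M/1/1 | M/M/1/2 | M/M/1/2\* | Policy D | Bound (23) |
|---|---|---|---|---|---|---|
| 0.25 | 5.333 | 6.000 | 5.400 | 5.360 | 5.359 | 5.285 |
| 0.5 | 4.000 | 4.000 | 3.667 | 3.556 | 3.544 | 3.504 |
| 1 | $\infty$ | 3.000 | 3.000 | 2.750 | 2.716 | 2.703 |
| 2 | $\infty$ | 2.500 | 2.833 | 2.389 | 2.339 | 2.336 |
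| 4 | $\infty$ | 2.250 | 2.850 | 2.210 | 2.164 | 2.163 |

At these loads, replacement is within $2.3\%$ of the lower bound. At high load, the deadline recovers almost all of the difference. At $\lambda=0.25$, sending every packet is better than all four dropping schemes, which is the effect observed in [7].

## VI. Final Remarks

With Poisson arrivals and non-preemptive i.i.d. service, the replacement scheme of [1] has an average peak age less than $3.45\%$ above that of any causal policy, and the constant in Theorem 1 cannot be lowered. Attaining the minimum exactly may require unlimited storage, although the value of further waiting places decays factorially. With exponential service there is more room for improvement in the tail, where the asymptotic gain approaches a factor $3/2$ near unit load.

The optimal policies of Section IV-B depend on the service distribution and are defined through a fixed point, for which we have no general closed form. Theorem 3 does not cover $\rho=1$ or fixed thresholds. The bounds concern the peak age only, and they are not claimed for a source that can preempt a service or learn its duration in advance.
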